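\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\At}{\mathit{At}}
\newcommand{\SSM}{\mathit{SSM}}
\newcommand{\LM}{\mathit{LM}}
\newcommand{\n}{\mathbf{not}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent Proof: }{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Computing small stable models:\\ halving the exponent of the program size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed integer $k$, the problem $\SSM(k)$ asks whether a propositional
normal logic program with $n$ atoms and size $m$ has a stable model with at
most $k$ atoms. Truszczy\'nski solved it in time $O(mn^{k-1})$, which is of
order $m^k$ in the worst case, and asked whether the exponent can be reduced
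by a constant factor. Let $q=\min\{n,\sqrt m\}$. We prove that a program has
at most $q^k$ stable models with at most $k$ atoms. We list them
deterministically in time $O(mq^{k-1})$ for every $k\geq1$, and in time
$O(mq^{k-2+\eps})$ for every $k\geq8$ and $\eps>0$. Thus, for $k\geq8$, the
problem $\SSM(k)$ is solvable in time $O(m^{k/2+\eps})$. For listing, the
exponent $k/2$ is optimal unconditionally. For the decision problem, it is
optimal under the $k$-Orthogonal Vectors hypothesis in moderate dimension.
We also prove a converse: if that hypothesis fails for some number of lists,
then there is $\beta<1/2$ such that $\SSM(k)$ is solvable in time
$O(m^{\beta k})$ for all sufficiently large $k$.
\end{abstract}

\section{Introduction}

Under the stable model semantics of Gelfond and Lifschitz \cite{gl88}, a
logic program describes a search problem, and its stable models describe the
solutions. Even for propositional programs, it is NP-complete to decide
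whether a stable model exists \cite{mt91}. The problem becomes polynomial
when we ask for a stable model with a bounded number of atoms. This paper is
about the degree of that polynomial.

We first fix the terminology. A \emph{rule} is an expression
\[
r=\quad a\leftarrow b_1,\ldots,b_s,\n(c_1),\ldots,\n(c_t)
\]
built of propositional atoms. We write $h(r)=a$, $b^+(r)=\{b_1,\ldots,b_s\}$
and $b^-(r)=\{c_1,\ldots,c_t\}$, and we assume that neither part of the body
has repetitions. The \emph{length} of $r$ is $|r|=1+s+t$. A \emph{program}
$P$ is a finite set of rules, which we take to be nonempty. It is
\emph{purely negative} if all the sets $b^+(r)$ are empty. The set of atoms
of $P$ is $\At(P)$. Throughout the paper,
\[
n=|\At(P)|,\qquad m=\sum_{r\in P}|r|,\qquad q=\min\{n,\sqrt m\}.
\]
We will often use the fact that at most $m/\ell$ rules have length at least
$\ell$.

A set of atoms $A$ \emph{violates} a rule $r$ if $b^+(r)\subseteq A$ and $A$
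is disjoint from $\{h(r)\}\cup b^-(r)$. A \emph{model} of $P$ is a set that
violates no rule of $P$. The \emph{reduct} $P^M$ consists of the Horn rules
$h(r)\leftarrow b^+(r)$, for all $r\in P$ with $b^-(r)\cap M=\emptyset$. The
set $M$ is a \emph{stable model} of $P$ if it equals the least model
$\LM(P^M)$ of the reduct.

We call a sequence of rules $r_1,\ldots,r_s$ of $P$ a \emph{derivation} of
$M$ if $M=\{h(r_1),\ldots,h(r_s)\}$ and, for every $i$,
\[
b^+(r_i)\subseteq\{h(r_j)\colon j<i\}\quad\mbox{and}\quad
b^-(r_i)\cap M=\emptyset .
\]
A set $M$ is stable if and only if it is a model of $P$ and has a
derivation. Indeed, the first property gives $\LM(P^M)\subseteq M$ and the
second gives $M\subseteq\LM(P^M)$. Conversely, the bottom-up computation of
$\LM(P^M)$ provides a stable model with a derivation whose rules have
distinct heads. Whenever we consider a stable model $M$, we fix such a
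derivation and denote its rule with head $a\in M$ by $r_a$.

The problem we study is the following one, in which $k$ is a constant.
\begin{description}
\item[$\SSM(k)$] Does a given program have a stable model with at most $k$
atoms?
\end{description}
It was introduced by Truszczy\'nski \cite{tru02}, who gave an algorithm
running in time $O(mn^{k-1})$. He also showed that, with $k$ as a parameter,
the problem is W[2]-hard and belongs to W[3]. Lonc and Truszczy\'nski
\cite{lt03} then proved it W[2]-complete. Later work combined the size of the
model with other parameters \cite{fkw17}. The W hierarchy suggests that the
exponent has to grow with $k$, but it does not say how fast, and we know of
no better running time for general programs than that of \cite{tru02}. The
last section of \cite{tru02} asks whether the exponent can be lowered to
$\alpha k$ with $\alpha<1$.

We show that the answer depends on how the input is measured. As a function
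of the size $m$, the bound $O(mn^{k-1})$ is of order $m^k$ in the worst case,
and we halve this exponent. A program has at most $q^k\leq m^{k/2}$ stable
models with at most $k$ atoms, and for every $k\geq1$ they can be listed in
time $O(mq^{k-1})$ (Theorem~\ref{th-simple}). Our main result,
Theorem~\ref{th-main}, lists them in time
\[
O(mq^{k-2+\eps})\qquad\mbox{for every fixed $k\geq8$ and $\eps>0$.}
\]
This is at most $O(m^{k/2+\eps})$ and at most $O(mn^{k-2+\eps})$. Both
algorithms are deterministic and apply to all normal programs.

For listing, the exponents $k/2$ and $k-2$ cannot be lowered, because of the
size of the output. For deciding, they cannot be lowered under the
$k$-Orthogonal Vectors hypothesis, which we state in Section~\ref{s-fg}
(Theorem~\ref{th-lower}). Under that hypothesis, then, the question from
\cite{tru02} has a negative answer when the base is $n$ and $k$ is large.
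Finally, we show that the constant $1/2$ in the exponent can be improved
\emph{if and only if} one of the Orthogonal Vectors hypotheses fails
(Theorem~\ref{th-equiv}).

The closest earlier results concern domination in graphs. Eisenbrand and
Grandoni \cite{eg04} used matrix multiplication to find a dominating set of
size $k\geq8$ in an $N$-vertex graph in time $N^{k+o(1)}$. P\u{a}tra\c{s}cu
and Williams \cite{pw10} gave a matching conditional lower bound, and
Fischer, K\"unnemann and Redzic \cite{fkr24} studied the effect of sparsity.
K\"unnemann and Redzic \cite{kr24} find a maximal independent set of size
$k\geq3$ in a graph with $N$ vertices and $E$ edges in time
$(E^{(k-1+\omega)/2}/N)^{1+o(1)}$, where $\omega$ is the exponent of matrix
multiplication. They also prove a conditional lower bound that is tight if
$\omega=2$. Maximal independent sets are the stable models of purely negative
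programs with one rule per atom and symmetric negation. So an exponent
$k/2+O(1)$ was known for that class of programs, and our lower bound is a
routine adaptation of the reductions in these papers.

What is new here is the upper bound for arbitrary programs and the converse
to the lower bound. In a general program an atom may have many rules, and the
rules that matter depend, through their positive bodies, on the atoms chosen
so far. Matrix multiplication, however, needs two lists of candidates that
are built independently of each other. Our main tool (Lemmas~\ref{l-dep} and
\ref{l-cover}) shows that positive dependencies always shrink the search
space, and that in their absence the last atoms can be taken from a fixed
list.

Branching on rules has been used to bound the number of all stable models
and the time needed to compute them \cite{ct99,lt04}. Those bounds are
exponential in the number of atoms, the number of rules or the size. Treating
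short and long objects separately is also a standard device; see, for
instance, \cite{ayz97}.

Section~\ref{s-fg} collects the background on fine-grained complexity.
Section~\ref{s-branch} describes the elementary algorithm and
Section~\ref{s-main} the faster one. Section~\ref{s-lower} proves the lower
bound and its converse. We close with open problems.

\section{Fine-grained complexity}\label{s-fg}

We work on a random access machine with words of logarithmic length. All
algorithms, including those mentioned in hypotheses, are deterministic. The
constants in the $O$-notation may depend on $k$ and $\eps$.

The only substantial external result that our algorithms use is a bound on
rectangular matrix multiplication. Vassilevska Williams, Xu, Xu and Zhou
\cite{vxxz24} proved that the dual exponent of matrix multiplication is
greater than $0.321$. We need the following consequence.

\begin{lemma}[\cite{vxxz24}]\label{l-mm}
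For every $\eps>0$, the integer product of an $R\times\lceil R^{0.32}\rceil$
matrix and a $\lceil R^{0.32}\rceil\times R$ matrix, both with entries in
$\{0,1\}$, can be computed in time $O(R^{2+\eps})$.
\end{lemma}

Our lower bound refers to the Orthogonal Vectors problems. Let $t\geq2$.
\begin{description}
\item[$t$-OV] Given $t$ nonempty lists, each of at most $N$ vectors from
$\{0,1\}^d$, can one choose a vector from each list so that in every
coordinate at least one chosen vector has the value $0$?
\end{description}
Exhaustive search takes time $O(N^td)$. The \emph{$t$-OV hypothesis} (in
moderate dimension) says that there are no constants $\eps>0$ and $c$ for
which $t$-OV can be solved in time $O(N^{t-\eps}d^c)$. See
\cite{gikw19,abdn18} for its role in fine-grained complexity. By the
split-and-list reduction of Williams \cite{wil05}, if it fails for some $t$,
then the satisfiability of CNF formulas with $v$ variables, size $L$ and
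\emph{unrestricted} clause width can be decided in time
$2^{(1-\delta)v}L^{O(1)}$ for some $\delta>0$.

Subexponential algorithms for formulas of bounded width, refuting the
Exponential Time Hypothesis, have recently been reported. As noted in
\cite{kpsxz26}, they do not by themselves extend to unrestricted width. We
make no assumption about formulas of bounded width.

\section{Computing stable models of size at most $k$}\label{s-branch}

We build a stable model one atom at a time. Given the set $A$ of atoms chosen
so far, we define a set $D(A)$ of candidates for the next atom. If $A$
violates no rule, we put $D(A)=\emptyset$. Otherwise, let $r_0$ be a shortest
rule violated by $A$, with ties broken in a fixed way, and put
\[
D(A)=\begin{cases}
\{h(r_0)\}\cup b^-(r_0)&\mbox{if }|r_0|\leq\sqrt m,\\
\{h(r)\colon A\mbox{ violates }r\}&\mbox{otherwise.}
\end{cases}
\]
The set $D(A)$ is disjoint from $A$ and can be computed in time $O(m)$.

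\begin{lemma}\label{l-branch}
Let $A\subseteq\At(P)$.
\begin{enumerate}
\item We have $|D(A)|\leq q$, and $|D(A)|\leq|r|$ for every rule $r$ violated
by $A$.
\item If $M$ is a stable model and $A\subsetneq M$, then
$D(A)\cap M\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We may assume that $A$ violates some rule. If $|r_0|\leq\sqrt m$, then
$|D(A)|\leq|r_0|\leq\sqrt m$. Otherwise all violated rules are longer than
$\sqrt m$, so there are fewer than $\sqrt m$ of them, and
$|D(A)|<\sqrt m<|r_0|$. In both cases $|D(A)|\leq n$.

(2) Let $a$ be the first atom in the derivation of $M$ that is not in $A$.
Then $b^+(r_a)\subseteq A$ and $b^-(r_a)\cap A=\emptyset$, so $A$ violates
$r_a$. In particular, $r_0$ exists. If $|r_0|>\sqrt m$, then $a\in D(A)$. If
$|r_0|\leq\sqrt m$, note that $b^+(r_0)\subseteq M$ and that $M$ does not
violate $r_0$. Hence $M$ meets $\{h(r_0)\}\cup b^-(r_0)=D(A)$.
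\end{proof}

Next, we reduce the test for stability to a constant number of counts. Let
$a_1,\ldots,a_s$ be distinct atoms, $s\leq k$, and let
$M=\{a_1,\ldots,a_s\}$. For $I\subseteq\{1,\ldots,s\}$ and
$i\in\{1,\ldots,s,*\}$, let the \emph{counter} $c(I,i)$ be the number of
rules $r\in P$ such that
\begin{description}
\item[(C1)] $|b^+(r)|=|I|$, and $a_j\in b^+(r)$ for every $j\in I$;
\item[(C2)] $a_j\notin b^-(r)$ for every $j\leq s$; and
\item[(C3)] $h(r)=a_i$, unless $i=*$.
\end{description}
Condition (C1) says that $b^+(r)=\{a_j\colon j\in I\}$.

\begin{lemma}\label{l-count}
Given the counters of $M$, one can decide in constant time whether $M$ is
stable.
\end{lemma}
\begin{proof}
The set $M$ is a model of $P$ exactly when $c(I,*)=\sum_{i=1}^s c(I,i)$ for
every $I$. Suppose that this holds. Then $\LM(P^M)\subseteq M$, so only the
rules of $P^M$ with bodies contained in $M$ take part in the computation of
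$\LM(P^M)$. These are the rules $a_i\leftarrow\{a_j\colon j\in I\}$ with
$c(I,i)>0$. There are at most $k2^k$ of them, and it remains to check that
their least model is $M$.
\end{proof}

The algorithm of \cite{tru02} finds the atom that is \emph{derived} last in
linear time. Our search need not discover atoms in the order of their
derivation, so we need a version without that restriction.

\begin{lemma}\label{l-last}
Given a set $A$ of at most $k-1$ atoms, one can find in time $O(m)$ all atoms
$x\notin A$ such that $A\cup\{x\}$ is stable.
\end{lemma}
\begin{proof}
Write $A=\{a_1,\ldots,a_{s-1}\}$ and let $x$ play the role of $a_s$. The
contribution of a rule $r$ to the counters of $A\cup\{x\}$ is a 0-1 vector
$w(r,x)$ of constant length. It depends only on $|b^+(r)|$ and on which of
$a_1,\ldots,a_{s-1},x$ belong to $\{h(r)\}$, to $b^+(r)$ and to $b^-(r)$.
Let $w(r)$ be its value for an atom $x$ that does not occur in $r$. The
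vector $w(r)$ and the vectors $w(r,x)$, for all $x$ occurring in $r$, can be
computed in total time $O(|r|)$. The vector of counters of $A\cup\{x\}$ is
\[
\sum_{r\in P}w(r)+\sum_{r\colon x\ \mathrm{occurs\ in}\ r}
\bigl(w(r,x)-w(r)\bigr).
\]
One pass through $P$ computes the first sum and, for all $x$ at once, the
second one. We then apply Lemma~\ref{l-count} to each $x$.
\end{proof}

\begin{lemma}\label{l-complete}
Given a set $A$ of $j\leq k-1$ atoms, one can list all stable models $M$ with
$A\subseteq M$ and $|M|\leq k$ in time $O(mq^{k-1-j})$.
\end{lemma}
\begin{proof}
We test $A$ itself in linear time. Then we generate the tree with root $A$ in
which a node $B$ with $|B|<k-1$ has the children $B\cup\{x\}$, $x\in D(B)$.
By Lemma~\ref{l-branch}(1), the tree has $O(q^{k-1-j})$ nodes. We apply
Lemma~\ref{l-last} at each of them. If $M\supsetneq A$ is stable and
$|M|\leq k$, then by Lemma~\ref{l-branch}(2) some node is a subset of $M$
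with $|M|-1$ atoms, and $M$ is found there. Repetitions are removed by radix
sorting.
\end{proof}

Now consider the same tree with root $\emptyset$, continued to depth $k$. It
has at most $q^k$ leaves. By Lemma~\ref{l-branch}(2), every stable model $M$
with $|M|\leq k$ occurs as a node. That node is a leaf, because
$D(M)=\emptyset$. Together with Lemma~\ref{l-complete} for $A=\emptyset$,
this proves the following theorem.

\begin{theorem}\label{th-simple}
Let $k\geq1$ be fixed. A program has at most $q^k\leq m^{k/2}$ stable models
with at most $k$ atoms. They can be listed in time $O(mq^{k-1})$, and so in
time $O(m^{(k+1)/2})$.
\end{theorem}

The bound on the number of models is tight up to a factor that depends only
on $k$. For a set of atoms $V$, let $CP[V]$ be the canonical program of
\cite{ct99}. For each $a\in V$ it has one rule, with head $a$, empty positive
body and negative body $V\setminus\{a\}$. Its stable models are the
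one-element subsets of $V$. The union of $k$ such programs over disjoint sets
of $N$ atoms has $n=kN$ and $m=kN^2$. It has $N^k=(m/k)^{k/2}$ stable models,
each with $k$ atoms.

\section{A faster algorithm for $k\geq 8$}\label{s-main}

In this section we save a further factor of almost $q$. We first show how to
test all unions of sets from two lists at once. The use of a matrix product
for this purpose follows \cite{eg04}. We apply it only to long rules, and we
handle short rules by inclusion and exclusion.

\begin{lemma}\label{l-batch}
Let $k\geq8$ and $\eps>0$ be fixed. Let $\X$ be a list of at most $u$ sets of
$s$ atoms, let $\Y$ be a list of at most $v$ sets of $k-s$ atoms, and let
$1\leq R\leq\min\{u,v,q^4\}$. All stable models of the form $X\cup Y$, where
$X\in\X$, $Y\in\Y$ and $X\cap Y=\emptyset$, can be listed in time
\[
O\Bigl(q^\eps\Bigl(mq^{k-2}+uv\Bigl(1+\frac{m}{q^{6/7}R^{0.32}}\Bigr)\Bigr)\Bigr).
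\]
\end{lemma}
\begin{proof}
Order each set, and write $X=\{a_1,\ldots,a_s\}$ and
$Y=\{a_{s+1},\ldots,a_k\}$. By Lemma~\ref{l-count}, it suffices to compute
the counters for all disjoint pairs $X,Y$. Call a rule \emph{short} if its
length is at most $q^{6/7}$, and \emph{long} otherwise. We compute the
contributions of the two kinds of rules separately. Since $n\leq q^2$, a
search tree whose keys are tuples of $O(k)$ atoms has access time
$O(\log n)$, which is absorbed by the factor $q^\eps$.

For sets $B,S$ of at most $k$ atoms and an atom $a$, let $T[B,S,a]$ be the
number of short rules $r$ with $b^+(r)=B$, $S\subseteq b^-(r)$ and $h(r)=a$.
Define $T[B,S,*]$ in the same way, without the condition on the head. We
store the nonzero values in a search tree. To build it, we go through the
short rules $r$ with $|b^+(r)|\leq k$ and through the subsets of $b^-(r)$
with at most $k$ elements. The number of updates is of order at most
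\[
\sum_{r\ \mathrm{short}}|r|^k\leq mq^{6(k-1)/7}\leq mq^{k-2},
\]
where the last inequality uses $k\geq8$. By inclusion and exclusion, the
short rules contribute
\[
\sum_{S\subseteq X\cup Y}(-1)^{|S|}\,T[\{a_j\colon j\in I\},S,a_i]
\]
to $c(I,i)$, where $a_*$ stands for $*$. This takes a constant number of
look-ups for each pair $X,Y$.

There are at most $m/q^{6/7}$ long rules. Fix $I$ and $i$. Apart from
$|b^+(r)|=|I|$, which concerns $r$ alone, each requirement in (C1)--(C3)
concerns $r$ and a single atom $a_j$. Let $F[X,r]=1$ if $|b^+(r)|=|I|$ and
the requirements with $j\leq s$ hold. Let $G[r,Y]=1$ if the requirements with
$j>s$ hold. All other entries are $0$, and $r$ ranges over the long rules.
For disjoint $X$ and $Y$, the entry $(FG)[X,Y]$ is the contribution of the
long rules to $c(I,i)$. Each entry of $F$ and $G$ can be computed in time
$O(\log n)$ once the rule bodies are sorted. We pad the matrices with zeros
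and cut the product into
\[
O\Bigl(\frac uR\cdot\frac vR\cdot\Bigl(1+\frac{m}{q^{6/7}R^{0.32}}\Bigr)\Bigr)
\]
products of the shape in Lemma~\ref{l-mm}. Since $R\leq q^4$, each of them
can be set up and computed in time $O(R^2q^\eps)$. There are only constantly
many pairs $(I,i)$, and the bound follows.
\end{proof}

When $n\leq\sqrt m$, we can simply let $\X$ and $\Y$ contain all sets of the
required sizes. When $n>\sqrt m$, that is too expensive. The tree of
Section~\ref{s-branch} does not help directly either, since the candidates
for the later atoms depend on the earlier ones. We therefore introduce a
richer search.

Let $\ell\geq m^{2/5}$. A \emph{step at price $\ell$} from a set $A$ is any
of the following operations.
\begin{description}
\item[(S1)] If $|D(A)|\leq\ell$, add an atom of $D(A)$.
\item[(S2)] Take a rule $r$ such that $|r|>m^{1/5}$ and
$(\{h(r)\}\cup b^+(r))\setminus A$ has exactly two atoms. Add these atoms.
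\item[(S3)] Take an atom $p\notin A$ that is the head of a rule longer than
$m^{2/5}$ and satisfies $|D(A\cup\{p\})|\leq m^{1/5}$. Add $p$ and an atom of
$D(A\cup\{p\})$.
\item[(S4)] Take a rule $r$ such that $(\{h(r)\}\cup b^+(r))\setminus A$ has
at least three atoms. Add the first three of them, in a fixed order of
$\At(P)$.
\end{description}
A step at price $\ell$ is also a step at any higher price. Let $\X_j(\ell)$
be the family of $j$-element sets that can be reached from $\emptyset$ by
steps at price $\ell$.

\begin{lemma}\label{l-lists}
For fixed $j$ and for $\ell\geq m^{2/5}$, a list of at most $(3\ell)^j$ sets
enumerating $\X_j(\ell)$, possibly with repetitions, can be built in time
$O(m\ell^j)$.
\end{lemma}
\begin{proof}
From a given set there are at most $\ell$ steps (S1), at most
$m^{4/5}\leq\ell^2$ steps (S2), at most $m^{3/5}m^{1/5}\leq\ell^2$ steps
(S3), and at most $m\leq\ell^3$ steps (S4). They add one, two, two and three
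atoms, respectively. So the lengths $x_j$ of the lists satisfy $x_0=1$ and
\[
x_j\leq\ell x_{j-1}+2\ell^2x_{j-2}+\ell^3x_{j-3},
\]
with $x_j=0$ for $j<0$. Induction gives $x_j\leq(3\ell)^j$. The steps (S1),
(S2) and (S4) from a given set are generated in time $O(m)$, and the steps
(S3) in time $O(m^{8/5})$, which is $O(m\ell^2)$. The time bound follows.
\end{proof}

The next lemma is the key to the algorithm. As long as one missing atom is
derived from another missing atom, we can advance at price $m^{2/5}$ rather
than $m^{1/2}$.

\begin{lemma}\label{l-dep}
Let $M$ be a stable model and let $A\subseteq M$. If
$b^+(r_a)\not\subseteq A$ for some $a\in M\setminus A$, then some step at
price $m^{2/5}$ leads from $A$ to a subset of $M$.
\end{lemma}
\begin{proof}
Let $a$ be the first such atom in the derivation of $M$. Note that
$\{a\}\cup b^+(r_a)\subseteq M$ and $a\notin b^+(r_a)$. If
$b^+(r_a)\setminus A$ has at least two atoms, we use (S4) with $r_a$. So let
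$b^+(r_a)\setminus A=\{p\}$. If $|r_a|>m^{1/5}$, we use (S2) with $r_a$.

Assume now that $|r_a|\leq m^{1/5}$. The atom $p$ belongs to $M\setminus A$
and precedes $a$ in the derivation. By the choice of $a$, we have
$b^+(r_p)\subseteq A$, and so $A$ violates $r_p$. If $|r_p|\leq m^{2/5}$,
Lemma~\ref{l-branch} shows that $|D(A)|\leq m^{2/5}$ and that $D(A)$ meets
$M$. We use (S1).

Finally, let $|r_p|>m^{2/5}$. The set $A\cup\{p\}$ is a proper subset of $M$,
and it violates $r_a$. By Lemma~\ref{l-branch}, the set $D(A\cup\{p\})$ has
at most $m^{1/5}$ atoms and meets $M$. We use (S3).
\end{proof}

Let $\Lambda$ be the set of the numbers $\ell_i=\min\{2^im^{2/5},\sqrt m\}$,
$i\geq0$. It has $O(\log m)$ elements. For $\ell\in\Lambda$, let $H(\ell)$ be
the set of heads of the rules of length at least $\ell/2$. Then
$|H(\ell)|\leq2m/\ell$.

\begin{lemma}\label{l-cover}
Let $M$ be a stable model with exactly $k\geq8$ atoms. At least one of the
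following holds.
\begin{enumerate}
\item $M$ contains a member of $\X_j(m^{2/5})$ for some $j\in\{5,6,7\}$.
\item There are $\ell\in\Lambda$, $X\in\X_{k-4}(\ell)$ and
$X'\in\X_{k-3}(\ell)$ such that $X\subseteq X'\subseteq M$ and
$M\setminus X\subseteq H(\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting from $\emptyset$, we apply Lemma~\ref{l-dep} as long as its
assumption holds and the current set has at most four atoms. A step adds at
most three atoms. So if we reach five or more atoms, we have (1). Otherwise
we stop at a set $A\in\X_s(m^{2/5})$, with $s\leq4\leq k-4$, such that
$A\subseteq M$ and
\[
b^+(r_a)\subseteq A\quad\mbox{for every }a\in M\setminus A.
\]
Put $A_s=A$. For $j=s,\ldots,k-4$, use Lemma~\ref{l-branch}(2) to obtain
$A_{j+1}$ by adding to $A_j$ an atom of $D(A_j)\cap M$. Let $X=A_{k-4}$ and
$X'=A_{k-3}$, and put
\[
\lambda=\min\{|r_a|\colon a\in M\setminus X\}.
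\]
For $a\in M\setminus X$, the rule $r_a$ is violated by each of
$A_s,\ldots,A_{k-4}$. By Lemma~\ref{l-branch}(1),
$|D(A_j)|\leq\min\{\lambda,\sqrt m\}$ for $s\leq j\leq k-4$. Hence
$A_j\in\X_j(\ell)$ for $s\leq j\leq k-3$, whenever $\ell\geq m^{2/5}$ and
$\ell\geq\min\{\lambda,\sqrt m\}$.

If $\lambda\leq m^{2/5}$, then $A_5\in\X_5(m^{2/5})$, as $s<5\leq k-3$, and
(1) holds. Otherwise, let $i$ be least with
$\ell_i\geq\min\{\lambda,\sqrt m\}$, and put $\ell=\ell_i$. If $i=0$, then
$\lambda>\ell$. If $i>0$, then $\lambda>\ell_{i-1}\geq\ell/2$. In both cases
$M\setminus X\subseteq H(\ell)$, and (2) holds.
\end{proof}

In the second alternative, the last atoms come from a set that does not
depend on the first ones. We can now state the algorithm. To \emph{match}
two lists means to apply Lemma~\ref{l-batch} to them.

\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
{\bf Algorithm to list the stable models with at most $k$ atoms, $k\geq8$}\\
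{\bf Input:} a program $P$\\[1ex]
(1)\>list the stable models with at most $k-1$ atoms (Theorem~\ref{th-simple});\\
(2)\>{\bf if} $n\leq\sqrt m$ {\bf then} match all $(k-4)$-sets with all $4$-sets of atoms, and stop;\\
(3)\>{\bf for} $j\in\{5,6,7\}$ and $A\in\X_j(m^{2/5})$ {\bf do} apply Lemma~\ref{l-complete} to $A$;\\
(4)\>{\bf for} $\ell\in\Lambda$ {\bf do}\\
(5)\>\>{\bf if} $\ell\geq m^{9/20}$ {\bf then} match $\X_{k-4}(\ell)$ with the $4$-subsets of $H(\ell)$\\
(6)\>\>{\bf else} match $\X_{k-3}(\ell)$ with the $3$-subsets of $H(\ell)$.
\end{tabbing}

Every set reported is a stable model with at most $k$ atoms, and a search
tree suppresses repetitions. Models with fewer than $k$ atoms are found in
line (1). If $n\leq\sqrt m$, those with exactly $k$ atoms are found in line
(2). Otherwise, by Lemma~\ref{l-cover}, they are found in line (3), (5) or
(6).

We turn to the running time. Line (1) takes time $O(mq^{k-2})$. If the
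matching in line (2) is executed, then $q=n$, and we take $u=n^{k-4}$ and
$v=R=n^4$. Since $6/7+4\cdot0.32>2$ and $m\geq n^2$, Lemma~\ref{l-batch}
gives the bound
\[
O\bigl(n^\eps(mn^{k-2}+n^k(1+m/n^2))\bigr)=O(mn^{k-2+\eps}).
\]

In the remaining lines $q=\sqrt m$. Thus $mq^{k-2}=m^{k/2}$ and
$m/q^{6/7}=m^{4/7}$. In line (3) we have $5\leq j\leq k-1$, so by
Lemmas~\ref{l-complete} and \ref{l-lists} the time is
\[
O\bigl(m^{2j/5}\cdot m\cdot m^{(k-1-j)/2}\bigr)
=O\bigl(m^{k/2+1/2-j/10}\bigr)=O(m^{k/2}).
\]
The lists $\X_j(\ell)$ in lines (5) and (6) are built in time
$O(m\cdot m^{(k-3)/2})$. The lists of subsets of $H(\ell)$ are built in time
$O(m+(m/\ell)^4)$, which is $O(m^{12/5})$.

In line (5) we take $u=(3\ell)^{k-4}$, $v=(2m/\ell)^4$ and $R=m^{9/5}$. This
is allowed, because $u\geq\ell^4\geq R$ and $v\geq m^2=q^4\geq R$. We have
\[
uv=O(m^4\ell^{k-8})=O(m^{k/2})\qquad\mbox{and}\qquad
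R^{0.32}=m^{0.576}\geq m^{4/7}.
\]
In line (6) we take $u=(3\ell)^{k-3}$, $v=(2m/\ell)^3$ and $R=m^{3/2}$. This
is allowed, because $u\geq\ell^5\geq m^2=q^4\geq R$ and $v\geq R$. Since
$\ell<m^{9/20}$ and $k\geq8$,
\[
uv=O(m^3\ell^{k-6})=O(m^{k/2-1/10})\qquad\mbox{and}\qquad
m^{4/7}/R^{0.32}=m^{4/7-0.48}\leq m^{1/10}.
\]
In both cases Lemma~\ref{l-batch} gives the bound $O(m^{k/2}q^\eps)$. The
loop (4) contributes a logarithmic factor, which we absorb by starting with a
smaller $\eps$. We have proved the main result of the paper.

\begin{theorem}\label{th-main}
For every fixed $k\geq8$ and $\eps>0$, all stable models with at most $k$
atoms can be listed deterministically in time $O(mq^{k-2+\eps})$, where
$q=\min\{n,\sqrt m\}$. In particular, $\SSM(k)$ can be decided in time
$O(m^{k/2+\eps})$ and in time $O(mn^{k-2+\eps})$.
\end{theorem}

The example at the end of Section~\ref{s-branch} shows that no listing
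algorithm has an exponent below $k/2$ in the first form, or below $k-2$ in
the second.

\section{Complexity of the problem $\SSM(k)$}\label{s-lower}

A decision algorithm need not visit all stable models, so the size of the
output gives no lower bound for it. We will show that beating the exponent
$k/2$ is the same task as beating exhaustive search for Orthogonal Vectors.

The first reduction combines the approach of \cite{pw10,kr24} with the choice
rules and constraints used in \cite{tru02}. Consider an instance of $k$-OV.
Introduce an atom for each entry of each list, and let $V_i$ be the set of
atoms for the $i$th list. Let $f$ be one more atom. The program $P$ consists
of $CP[V_1]\cup\cdots\cup CP[V_k]$ and, for each coordinate $z$, the rule
\[
f\leftarrow\n(f),\n(x_1),\ldots,\n(x_s),
\]
where $x_1,\ldots,x_s$ are the atoms of all vectors with the value $0$ in
coordinate $z$.

No stable model contains $f$, since every rule for $f$ has $f$ in its
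negative body. Every stable model contains exactly one atom from each $V_i$.
A set consisting of one atom from each $V_i$ has a derivation, and it is a
model if and only if the corresponding vectors solve the instance. So $P$ has
a stable model with at most $k$ atoms exactly when the answer is YES.

If $d\leq N$, then $n=O(N)$ and $m=O(N^2)$, and $P$ can be built in time
$O(N^2)$. Let $k\geq3$ and, without loss of generality, $0<\eps\leq1$. An
algorithm for $\SSM(k)$ running in time $O(m^{k/2-\eps})$ or
$O(mn^{k-2-\eps})$ then solves the instance in time $O(N^{k-\eps})$. If
$d>N$, exhaustive search already takes time $O(N^{k-1}d^2)$. This proves the
next theorem.

\begin{theorem}\label{th-lower}
Let $k\geq3$ and assume the $k$-OV hypothesis. For no $\eps>0$ can $\SSM(k)$
be decided in time $O(m^{k/2-\eps})$ or in time $O(mn^{k-2-\eps})$, even for
purely negative programs.
\end{theorem}

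In particular, under the $k$-OV hypothesis there is no algorithm running in
time $O(mn^{\alpha k})$ when $\alpha<1$ and $k>2/(1-\alpha)$.

For the converse we express stability by clauses over variables
$\rho_1,\ldots,\rho_s$ that range over the \emph{rules} of $P$. By a
\emph{clause} we mean a disjunction of conditions, each of which mentions
only one of these variables.

\begin{lemma}\label{l-encode}
For $1\leq s\leq k$ there is a set of $O(m)$ clauses satisfied by exactly
those sequences $\rho_1,\ldots,\rho_s$ that are derivations of stable models
of $P$. The clauses can be generated in time $O(m)$, and each condition can
be evaluated in time $O(m)$.
\end{lemma}
\begin{proof}
For every atom $z$ and all $i,j\leq s$, take the clauses
\[
z\notin b^+(\rho_i)\ \vee\ \bigvee_{i'<i}h(\rho_{i'})=z
\qquad\mbox{and}\qquad
z\notin b^-(\rho_i)\ \vee\ h(\rho_j)\neq z .
\]
Together they say that the sequence is a derivation of
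$M=\{h(\rho_1),\ldots,h(\rho_s)\}$. For every rule $r$ with $|b^+(r)|\leq s$
and every map $g\colon b^+(r)\to\{1,\ldots,s\}$, take the clause
\[
\bigvee_{p\in b^+(r)}h(\rho_{g(p)})\neq p\ \ \vee\ \
\bigvee_{i\leq s}h(\rho_i)\in\{h(r)\}\cup b^-(r).
\]
The clauses for $r$ all hold if and only if $M$ does not violate $r$. A rule
with $|b^+(r)|>s$ cannot be violated by $M$. So the clauses say that the
sequence is a derivation of a model, that is, of a stable model. There are
$O(k^2n+k^k|P|)=O(m)$ of them, and each is described by a constant number of
references to atoms and rules.
\end{proof}

Used directly, this encoding has up to $m^k$ assignments, so a small saving
for Orthogonal Vectors would not bring us below $m^{k/2}$.
Lemma~\ref{l-dep} lets us restrict almost all variables to about $\sqrt m$
values.

\begin{lemma}\label{l-dich}
Let $\ell\geq m^{2/5}$, let $j\geq1$, and let $M$ be a stable model. Then $M$
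contains a member of $\X_j(\ell)\cup\X_{j+1}(\ell)\cup\X_{j+2}(\ell)$, or
fewer than $j$ rules in the derivation of $M$ have length at most $\ell$.
\end{lemma}
\begin{proof}
Starting from $\emptyset$, take steps at price $\ell$ within $M$ until the
current set $A$ has at least $j$ atoms or no such step exists. In the first
case $j\leq|A|\leq j+2$, and we are done. In the second case $|A|<j$. Let
$a\in M\setminus A$. By Lemma~\ref{l-dep}, $b^+(r_a)\subseteq A$, so $A$
violates $r_a$. If $|r_a|\leq\ell$, Lemma~\ref{l-branch} would give a step
(S1) within $M$. Hence $|r_a|>\ell$ for all $a\in M\setminus A$.
\end{proof}

\begin{theorem}\label{th-equiv}
The following statements are equivalent.
\begin{enumerate}
\item The $t$-OV hypothesis fails for some $t\geq2$.
\item For some $k\geq3$ and $\eps>0$, the problem $\SSM(k)$ can be decided in
time $O(m^{k/2-\eps})$.
\item There is $\beta<1/2$ such that, for all sufficiently large $k$, the
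problem $\SSM(k)$ can be decided in time $O(m^{\beta k})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (3) implies (2), and (2) implies (1) by Theorem~\ref{th-lower}.
Assume that $t$-OV can be solved in time $O(N^{t-\eps}d^c)$. We may take
$\eps$ rational with $0<\eps\leq1$, and $c\geq2$. Put
\[
\delta=\frac{\eps}{10t},\qquad \ell=m^{1/2-\delta},\qquad
j=\lceil\delta k\rceil .
\]
Since $\delta\leq1/20$, we have $\ell\geq m^{2/5}$. Let $k$ be so large that
$j+2\leq k-1$. We test the empty set directly. Then we run two searches, one
for each alternative in Lemma~\ref{l-dich}.

The first search applies Lemma~\ref{l-complete} to every member of
$\X_i(\ell)$, for $i=j,j+1,j+2$. By Lemma~\ref{l-lists}, for each $i$ it
takes time
\[
O\bigl(\ell^i\cdot m\cdot m^{(k-1-i)/2}\bigr)
=O\bigl(m^{(k+1)/2-\delta i}\bigr)
=O\bigl(m^{(1/2-\delta^2)k+1/2}\bigr).
\]

The second search looks for a derivation $\rho_1,\ldots,\rho_s$ of a stable
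model, with $1\leq s\leq k$, in which fewer than $j$ rules have length at
most $\ell$. We try all values of $s$, all sets of fewer than $j$ positions,
and all assignments of rules to these positions. Since $j-1<\delta k$, there
are $O(m^{\delta k})$ choices. Each remaining variable ranges over the rules
longer than $\ell$, of which there are at most $m^{1/2+\delta}$.

For each choice, divide the remaining variables into $t$ groups of at most
$\lceil k/t\rceil$ variables, and add the variables with fixed values to the
first group. Each group has at most
\[
N=m^{(1/2+\delta)(k/t+1)}
\]
assignments. An empty group has one, and if some group has none we discard
the choice. With each assignment to a group we associate a vector whose
coordinates are the clauses of Lemma~\ref{l-encode}. A coordinate is $0$ if
the assignment makes some condition of that clause true, and $1$ otherwise.
Vectors chosen from the $t$ groups solve the resulting instance of $t$-OV
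exactly when the combined assignment satisfies all the clauses.

The dimension is $O(m)$. The instance is built in time $O(Nm^2)$ and solved
in time $O(N^{t-\eps}m^c)$, and the second bound dominates the first. So the
second search takes time $O(m^e)$, where
\[
e=\delta k+\Bigl(\frac12+\delta\Bigr)\Bigl(\frac kt+1\Bigr)(t-\eps)+c
\leq\Bigl(\frac12+2\delta-\frac{\eps}{2t}\Bigr)k+t+c
=\Bigl(\frac12-3\delta\Bigr)k+t+c .
\]

Both searches report only stable models with at most $k$ atoms. By
Lemma~\ref{l-dich}, one of them succeeds whenever a nonempty such model
exists. The constants $\delta$, $t$ and $c$ do not depend on $k$. Hence (3)
holds with $\beta=1/2-\delta^2/2$.
\end{proof}

\section{Open problems and conclusions}

For every $k\geq8$, the optimal exponent of $m$ for listing the stable models
with at most $k$ atoms is $k/2$. Under the $k$-OV hypothesis it is also the
optimal exponent for deciding whether one exists. A hypothesis of this kind
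cannot be avoided: by Theorem~\ref{th-equiv}, the statement that no
$\SSM(k)$, $k\geq3$, has an exponent below $k/2$ is equivalent to the
conjunction of the $t$-OV hypotheses.

For $3\leq k\leq7$, our results leave a gap between the conditional lower
bound $k/2$ and the upper bound $(k+1)/2$. The threshold $8$ is the same as
in the dominating set algorithm of \cite{eg04}. It would be interesting to
know whether $\omega=2$ would close the gap for these values of $k$.

The maximum number of $k$-element stable models of a program of size $m$ is
at most $m^{k/2}$, and it is at least $(m/k)^{k/2}$ when $m/k$ is a square.
We do not know whether $(m/k)^{k/2}$ is always an upper bound.

Finally, Theorem~\ref{th-equiv} concerns bounds in terms of $m$. We have not
shown that a faster algorithm for Orthogonal Vectors would decide $\SSM(k)$
in time $O(mn^{\alpha k})$ with $\alpha<1$. Our reduction guesses rules
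rather than atoms, which is too expensive for this purpose when $m$ is much
larger than $n^2$.

\end{document}
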